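# ON SMALL SOLUTIONS OF INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system $Ax\ge b$ with integral data which has an integral solution has one of polynomial length. In this note that known theorem is proved by one use of the pigeonhole principle and two one-line estimates. The proof needs no determinants, no polyhedral theory and no reformulation of the system. The same argument is then applied to equations in nonnegative variables, to optimization problems which attain their optimum, and to the linear relaxation of a feasible problem.

## 1. Introduction

Integer programming has been shown to lie in NP in several ways; see [2], [8], [9], [10] and [12]. The point of each proof is that a feasible problem has a solution short enough to be written down. This note gives a simpler proof of that fact, in the form in which it is the main theorem of Kannan and Monma [9].

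The problem, called IP, asks whether a given finite system of linear inequalities with integral data can be satisfied by integers. The variables may have either sign, and nothing is assumed about rank or boundedness.

The idea is to shrink a very large solution slightly towards the origin. The pigeonhole principle lets us choose the amount of shrinking so that the result is almost an integral point. That integral point misses each inequality by less than one, and so does not miss it at all.

Section 2 contains the whole proof and compares it with earlier ones. Three variations of IP are treated in Section 3.

## 2. A pigeonhole proof that IP is in NP

Let $m$ and $n$ be positive integers, $A$ an integral $m\times n$ matrix with rows $a^1,\dots,a^m$, and $b\in\mathbb Z^m$. Put

$$S=\{x\in\mathbb Z^n : Ax\ge b\}. \tag{1}$$

Write $\|x\|=\max_j|x_j|$ and $a=\max_i\|a^i\|$. Thus $|a^i\cdot e|\le na\|e\|$ for every $e\in\mathbb R^n$.

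Membership of a given vector in $S$ can be tested in time polynomial in the lengths of the vector and the data. The following theorem therefore places IP in NP.

**Theorem 1:** *The set $S$ is nonempty if and only if it contains an $x$ with*

$$\|x\|\le \|b\|\,(na+1)^{n+1}. \tag{2}$$

*The right side is at most $2^q$, where $q$ is a fixed polynomial in $n$ and the binary lengths of $a$ and $\|b\|$.*

Kannan and Monma obtain the bound $[\|b\|+n^2a(aM)^M](aM)^M$, where $M=m+n$, and their $q$ is its logarithm. For $A\ne0$ we have $na+1\le aM$ and $n+1\le M$, so (2) implies their explicit bound as well as their theorem. Sharper bounds in terms of subdeterminants are known [8]; what is offered here is the proof.

The earlier proofs fall into two groups. Those of [2], [8], [9], [10] and [12, §17.1] combine estimates of determinants with a further argument, such as an induction on the constraints, a form of Farkas' lemma, or the finite generation of polyhedra.

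The others, which are the simplest known to me, concern equations in nonnegative variables. They construct a lattice path from the origin to a solution, confine its image under the matrix to a small region, and delete a loop found by the pigeonhole principle. Eisenbrand and Weismantel [6] obtain the path from the Steinitz lemma; see also [4, Lemma 3.1]. Pottier [11], who bounds the minimal solutions of homogeneous systems, keeps the path close to a line segment. To reach IP from his result one splits the variables, adds slacks, homogenizes, and extracts a suitable minimal solution. The resulting bound has degree $m$ in $\|b\|$. The proof below keeps the pigeonhole step, but needs neither the path nor any of these reductions.

Its ingredients have been used before. Lemma 1 is Dirichlet's approximation theorem [5]. Frank and Tardos [7], in order to shorten objective functions, approximate a normalized vector so closely that the error in a small integral linear form is less than one. Aliev, Averkov, Jones and Oertel [1, §4], following earlier work cited there, prove a proximity theorem by finding a lattice point near a segment of feasible points and deducing its feasibility from integrality. They use Minkowski's theorem in the kernel lattice and an estimate for the volume of a section. I do not know of an earlier direct derivation of Theorem 1 from Lemma 1.

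**Proof of Theorem 1:**

We begin with Dirichlet's theorem and its usual proof.

**Lemma 1:** *For every $u\in\mathbb R^n$ and every positive integer $L$, there are $z\in\mathbb Z^n$ and an integer $t$ with $1\le t\le L^n$ and $\|z-tu\|<1/L$.*

**Proof:** Cut $[0,1)^n$ into $L^n$ half-open cubes of side $1/L$. Consider the points $ku-\lfloor ku\rfloor$ for $k=0,1,\dots,L^n$, the floor being taken in each coordinate. Two of them, with indices $k<l$, lie in the same cube. Take $t=l-k$ and $z=\lfloor lu\rfloor-\lfloor ku\rfloor$. ∎

Let $S$ be nonempty. If $b=0$, then $x=0$ satisfies (2), so assume $\|b\|\ge1$. Put $L=na+1$, choose $x\in S$ with $N=\|x\|$ least, and suppose that $N>\|b\|L^{n+1}$.

Apply Lemma 1 to $u=x/N$ and put $\lambda=t/N$. Since $1\le t\le L^n$, we have

$$z=\lambda x+e,\qquad \|e\|<1/L,\qquad 0<\lambda\|b\|<1/L. \tag{3}$$

In particular $\lambda<1$. The integral vector $y=x-z=(1-\lambda)x-e$ is shorter than $x$, because

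$$\|y\|\le N-t+\|e\|<N. \tag{4}$$

Moreover, for every $i$,

$$a^i\cdot y\;\ge\;(1-\lambda)b_i-na\|e\|\;>\;b_i-\frac1L-\frac{na}{L}\;=\;b_i-1. \tag{5}$$

As $a^i\cdot y$ and $b_i$ are integers, $a^i\cdot y\ge b_i$. Hence $y\in S$, contrary to the choice of $x$. This proves (2), and the converse is trivial.

Finally, let $a$ and $\|b\|$ have $\alpha$ and $\beta$ binary digits. Then $na+1\le 2^{n+\alpha}$, so we may take $q=\beta+(n+1)(n+\alpha)$. ∎

## 3. Variations of IP

The bounds of this section are collected in Table I. Results of each kind are known, see [3] and [12, Chapter 17]; they are included to show how little the proof has to change.

Consider first the system $Ax=b$, $x\ge0$, with $A\ne0$. Writing it as $2m+n$ inequalities changes none of $n$, $a$ and $\|b\|$. Since the number of rows does not occur in (2), the same bound holds.

An objective function also leaves the bound unchanged.

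**Theorem 2:** *Let $c\in\mathbb R^n$. If $c\cdot x$ attains a maximum on $S$, then it does so at a point satisfying (2).*

**Proof:** Let $x$ be an optimal point of least norm. If $b=0$, then $2x\in S$, so $c\cdot x\le0$ and the origin is optimal. Otherwise suppose that (2) fails, and form $z$ as in (3). By (4) and (5), $x-z$ is a shorter point of $S$. Also

$$a^i\cdot z\ge\lambda b_i-na\|e\|>-1$$

for every $i$, so $Az\ge0$ and $x+z\in S$. Optimality of $x$ gives $c\cdot z\le0$. Thus $x-z$ is optimal too, a contradiction. ∎

Lastly, one may shrink towards a solution of the linear relaxation instead of the origin.

**Theorem 3:** *Let $A\ne0$ and $S\ne\emptyset$. For every $v\in\mathbb R^n$ with $Av\ge b$ there is an $x\in S$ with $\|x-v\|\le(na)^n$.*

**Proof:** Choose $x\in S$ with $N=\|x-v\|$ least, and suppose that $N>(na)^n$. Apply Lemma 1 with $u=(x-v)/N$ and $L=na$. Put $\lambda=t/N\in(0,1)$ and $e=z-tu$. Then

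$$y=x-z=(1-\lambda)x+\lambda v-e$$

is integral, and $a^i\cdot y\ge b_i-na\|e\|>b_i-1$ for every $i$. Hence $y\in S$. But $\|y-v\|\le N-t+\|e\|<N$, a contradiction. ∎

| Problem ($x$ integral) | Assumption | Some solution satisfies |
|---|---|---|
| 1. $Ax\ge b$ | feasible | $\Vert x\Vert\le\Vert b\Vert(na+1)^{n+1}$ |
| 2. $Ax=b$, $x\ge0$ | feasible, $A\ne0$ | the same bound |
| 3. Maximize $c\cdot x$ subject to $Ax\ge b$ | maximum attained | the same bound |
| 4. $Ax\ge b$, given a real $v$ with $Av\ge b$ | feasible, $A\ne0$ | $\Vert x-v\Vert\le(na)^n$ |

Table I.
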